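# Limits of Isotropic Determinantal Point Processes for Batch Active Preference-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are used to select batches of preference queries, with a determinant standing in for the joint mutual information of the batch. In this paper, we determine how much information this substitution can lose when the kernel is chosen as well as possible. We consider linear rewards in unrestricted dimension and a rotation-invariant belief, such as the uniform prior before the first batch. Users are noiseless, or follow the softmax model on sufficiently long feature vectors. We call a kernel *isotropic* if it is a nonconstant power series with nonnegative coefficients in the cosine of two queries, plus an optional ridge.

For batch size $k$, we construct two query pools, each containing a batch with $k^{1/2-o(1)}$ nats of information. For every isotropic kernel, on at least one of the two pools, both the greedy batch and the exact mode of the DPP carry only $k^{o(1)}$ nats. We also show that a regularized cosine kernel is within a factor $O(\sqrt k\log^2k)$ of optimal on every pool. The best worst-case ratio of an isotropic kernel chosen before the pool is therefore $k^{1/2+o(1)}$.

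## 1 Introduction

Pairwise comparisons let a robot learn a reward function from people who can neither score nor demonstrate its behavior. Each comparison yields at most one bit, so queries must be chosen with care. Choosing them one at a time keeps the user waiting, which makes it attractive to choose $k$ at once.

Bıyık, Anari and Sadigh [1] formulate this task as maximizing the mutual information between the reward parameters and the $k$ answers. Their main method replaces that objective with a determinant. They build a kernel from individual information scores and a Gaussian similarity, and greedily approximate the mode of the resulting DPP. They also give an algorithm that finds an $e^k$-approximation of the mode.

That guarantee concerns the determinant, and leaves open how informative the batch is. There are two natural ways to improve the method: compute the mode more accurately, or design a better kernel. We ask how far the two together can go.

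We answer this question for rotation-invariant beliefs and noiseless users, with no restriction on the feature dimension. The results extend to softmax users when feature vectors are long enough. Our contributions are:

1. Showing that the Gaussian kernel of [1] can lose a factor $\Omega(k/\log^2k)$ when the features are large relative to its bandwidth (Proposition 3). An arbitrary batch loses at most a factor $k$.
2. Giving a kernel that loses at most $O(\sqrt k\log^2k)$ on every pool (Theorem 4).
3. Proving that every isotropic kernel loses $k^{1/2-o(1)}$ on one of two explicit pools, even if the mode is computed exactly (Theorem 5). This is our main result.

We first review related work and formalize the problem. We then give tools for estimating the information in a batch and present the three results in this order. We close with limitations and open questions. The two longest arguments are in the appendices.

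## 2 Related Work

**Batch Active Learning.** The closest works are [1] and its precursor [2], which propose selecting the DPP mode and evaluate it experimentally. Joint mutual information is monotone and submodular when answers are independent given the parameters. Greedy selection on the true objective therefore achieves a $1-1/e$ fraction of the optimum [3, 4], as used in BatchBALD [5]. The polynomial losses in this paper come from the surrogate.

**Determinants as Information Measures.** For real-valued Gaussian observations, information gain is exactly half a log-determinant, which links DPPs to batch Bayesian optimization [6]. For discrete labels, Kirsch and Gal [7] interpret BADGE [8] and other similarity-based methods as approximations of information quantities, without examining the errors in detail. Mussmann [9] studies the approximation ratio of myopic selection for the risk in Bayesian linear regression. We are not aware of an earlier lower bound on information loss that holds across all isotropic kernels.

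**Approximating the Mode of a DPP.** The mode can be approximated within $k^{O(k)}$ greedily [10] and within $e^k$ by convex relaxation [11, 1]. Some exponential factor is NP-hard to achieve [12]. Our lower bound is unconditional and applies to the mode itself.

**Borrowed Tools.** Our kernel class comes from Schoenberg's theorem [13]. Our nearly orthogonal vectors are a centered version of DeVore's construction [14]. One of our pools uses the idea behind dithered quantization [15], namely that one-bit measurements become informative when their thresholds vary.

## 3 Problem Statement

**Modeling Choices.** As in [1], the reward is linear with unknown weights $w\in\mathbb R^d$, and a query is the difference $\psi\ne0$ between the features of two trajectories. A noiseless user answers $\operatorname{sign}(w\cdot\psi)$, so we identify a query with its direction $x=\psi/\|\psi\|$. A *pool* is a finite set of at least $k\ge2$ unit vectors, and a *batch* is a subset of size $k$.

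The belief over $w$ is rotation-invariant, with no atom at zero. The mutual information between $w$ and the answers to a set $A$ is then
$$H(A)=\text{entropy of }\big(\operatorname{sign}(w\cdot x)\big)_{x\in A},$$
measured in nats. In computing $H$ we may take $w$ to be standard Gaussian. We write $\mathrm{OPT}$ for the largest value of $H$ over batches. Every batch satisfies $\ln2\le H(A)\le k\ln2$.

**Isotropic Kernels.** A kernel is *isotropic* if
$$L_{xy}=\kappa(x\cdot y)+\kappa_\infty\mathbf 1[x=y],\qquad \kappa(t)=\sum_{n\ge0}\kappa_nt^n,$$
where $\kappa_n,\kappa_\infty\ge0$, $\kappa(1)<\infty$, and $\kappa$ is not constant.

Schoenberg [13] showed that a continuous function of $x\cdot y$ is positive semidefinite (PSD) on spheres of all dimensions exactly when it is a series with nonnegative summable coefficients. On queries of equal length, the class therefore contains the Gaussian, Laplace, Matérn and linear kernels, and their sums and products.

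All queries have the same individual information. Weighting the kernel by scores, as in [1], only multiplies it by a constant.

**Stable Batches.** Let $X$ be the centered Gaussian process on the pool with covariance $L$, and put
$$V(x\mid S)=\operatorname{Var}\big(X(x)\mid X(y),\,y\in S\big).$$
This is the least mean squared error of a linear prediction of $X(x)$ from $S$. It is nonincreasing in $S$, and nondecreasing in $L$ under the PSD order. For $x\notin S$ we have $\det L_{S\cup\{x\}}=V(x\mid S)\det L_S$.

We say that $x\notin S$ is *chosen over* $S$ if $|S|<k$ and $x$ maximizes $V(\cdot\mid S)$ over the pool. A batch $A$ is *stable* if it has an ordering $x_1,\dots,x_k$ in which each $x_i$ is chosen over some $S_i$ with
$$\{x_1,\dots,x_{i-1}\}\subseteq S_i\subseteq A\setminus\{x_i\}.$$

In all our results $L$ has rank at least $k$. Every greedy batch is then stable, however ties are broken. So is every batch of positive determinant that no single exchange improves, and in particular every mode.

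**Approach Overview.** We prove all bounds for all stable batches. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Sections 4 and 5, and depend only on $\varepsilon$ afterwards.

## 4 Information in a Batch of Queries

Let $h$ denote binary entropy. We will use $h(p)\le p\ln(e/p)\le p\ln k+1/k$.

**Lemma 1.** *Let $A=\{x_1,\dots,x_n\}$ consist of $n\le k$ unit vectors.*

*(a) For every subspace $W$,*
$$H(A)\le\Big(\dim W+\sum_i\operatorname{dist}(x_i,W)\Big)\ln(k+1)+1.$$

*(b) $H(A)\ge c\sum_i\operatorname{dist}\big(x_i,\operatorname{span}(x_1,\dots,x_{i-1})\big)$.*

*Proof.* (a) Replace each query by its projection on $W$, with $\operatorname{sign}0=1$. The new answers take at most $(k+1)^{\dim W}$ values, by the usual count of regions of a hyperplane arrangement. The $i$th answer changes with probability $\arcsin(\operatorname{dist}(x_i,W))/\pi\le\operatorname{dist}(x_i,W)$. Adding the entropies of these changes gives the bound.

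(b) Let $\delta_i$ be the $i$th distance, and suppose $\delta_i>0$. Condition on the projection of $w$ on the span of the earlier queries. Then $w\cdot x_i$ is Gaussian with standard deviation $\delta_i$, and its mean lies in $[-\delta_i,\delta_i]$ with probability at least $c\delta_i$. On that event its sign has entropy at least $c$. The chain rule completes the proof. ∎

The next lemma transfers our results to the noise model of [1].

**Lemma 2.** *Let $w$ be uniform on the unit ball. Suppose the user answers $+1$ with probability $1/(1+e^{-w\cdot\psi})$, independently across queries. If every $\|\psi\|\ge k^2\sqrt d$, then the mutual information of each batch $A$ is $H(A)+O((\ln k)/k)$.*

*Proof.* The density of $w\cdot x$ is at most $C\sqrt d$. A noisy answer therefore differs from the noiseless one with probability at most $\mathbb E e^{-|w\cdot\psi|}\le C/k^2$. The vector of errors has entropy $O((\ln k)/k)$. This bounds both the change in the entropy of the answers and their conditional entropy given $w$. ∎

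## 5 Improving the DPP Kernel

### 5.1 The Gaussian Kernel

On queries of length $R$, the similarity $\exp(-\|\psi-\psi'\|^2/2\sigma^2)$ of [1] equals $e^{-\beta(1-x\cdot y)}$, where $\beta=R^2/\sigma^2$. The bandwidth used there depends only on $k$ and $d$, so $\beta$ is large when the features are large.

**Proposition 3.** *There is a pool of $2k$ queries with $\mathrm{OPT}\ge ck$ on which, for every $\beta\ge4\ln(2k)$, every stable batch of this kernel has $H(A)\le C\ln^2k$.*

*Proof.* Take $k$ unit vectors in dimension $O(\ln k)$ with pairwise inner products at most $1/2$. Random sign vectors show that these exist. Orthogonally to them, take the $k$ vectors $b_i=(\sqrt3\,u+e_i)/2$, where $u,e_1,\dots,e_k$ are orthonormal. Lemma 1(b) gives $H(\{b_i\})\ge ck$.

Off-diagonal entries of $L$ are at most $e^{-\beta/4}\le1/(2k)$, so $L_S\succeq I/2$ when $|S|<k$. An unselected vector of the first kind thus has conditional variance at least $1-2ke^{-\beta}$. If $S$ contains some $b_j$, then $V(b_i\mid S)\le1-e^{-\beta/2}$, which is smaller. A stable batch therefore contains at most one $b_i$, and Lemma 1(a) finishes the proof. ∎

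### 5.2 The Regularized Cosine Kernel

**Theorem 4.** *Let $L_{xy}=x\cdot y+k^{-1/2}\mathbf 1[x=y]$. In the model of Section 3, every stable batch $A$ of every pool satisfies*
$$\mathrm{OPT}\le C\sqrt k\,(\ln k)^2\,H(A)^{2/3}.$$
*In particular, $\mathrm{OPT}/H(A)=O(\sqrt k\log^2k)$.*

*Proof.* Put
$$f(S)=\ln\det(\sqrt kL_S)=\sum_i\ln(1+\sqrt k\,\sigma_i),$$
where the $\sigma_i$ are the eigenvalues of $\sum_{x\in S}xx^\top$. The marginal gain of $x\notin S$ is $f(x\mid S)=\ln(\sqrt kV(x\mid S))\ge0$, so $f$ is monotone and submodular.

Let $B$ be an optimal batch. Assigning distinct indices $i$ to the elements of $B\setminus A$, the standard argument of [3] gives
$$f(B)\le f(A)+\sum_{b\in B\setminus A}f(b\mid A)\le f(A)+\sum_if(x_i\mid S_i)\le2f(A).$$

Let $W$ be spanned by the eigenvectors for $B$ with $\sigma_i\ge k^{-1/2}$. Then $\dim W\le Cf(B)$. The other eigenvalues sum to $\sum_{b\in B}\operatorname{dist}(b,W)^2\le Cf(B)/\sqrt k$. Lemma 1(a) and Cauchy–Schwarz give
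$$\mathrm{OPT}\le C\big(f(B)+k^{1/4}f(B)^{1/2}\big)\ln k+1.\tag{1}$$

Now reorder $A$ so that each query is farthest, among those remaining, from the span of its predecessors. These distances are nonincreasing. By Lemma 1(b), for every $m\ge1$ all of $A$ lies within $CH(A)/m$ of a subspace of dimension at most $m$. The eigenvalues for $A$ beyond the largest $m$ therefore sum to at most $CkH(A)^2/m^2$. Hence
$$f(A)\le m\ln(1+k^{3/2})+Ck^{3/2}H(A)^2/m^2.$$
Taking $m=\lceil\sqrt kH(A)^{2/3}\rceil$ gives $f(A)\le C\sqrt kH(A)^{2/3}\ln k$. Substitute this in (1) and use $H(A)\ge\ln2$. ∎

## 6 A Lower Bound for All Isotropic Kernels

We now show that the exponent $1/2$ cannot be improved.

**Theorem 5.** *Fix $\varepsilon\in(0,1/10)$ and let $k$ be sufficiently large. In the model of Section 3, there are two pools with the same size and dimension, both at most $k^{1+\varepsilon}$, such that:*

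1. *Both pools have $\mathrm{OPT}\ge k^{1/2-\varepsilon}$.*
2. *For every isotropic kernel, on at least one of the pools, every stable batch has $H(A)\le k^\varepsilon$.*

The pools do not depend on the kernel. The kernel may therefore be tuned to the batch size, the pool size, the dimension and the common length of the queries.

### 6.1 The Two Pools

Choose a prime $q\in[k^{\varepsilon/4},2k^{\varepsilon/4}]$, and set
$$\rho=k^{-1/2},\qquad\theta=\rho/q,\qquad\eta=q\rho^2,\qquad N=kq^2,$$
$$J=\lceil4/\varepsilon\rceil+2,\qquad r=\lceil20/\varepsilon\rceil,\qquad\mu=J/q.$$
For large $k$ we have $q^J\ge N$ and $N\mu^r\le k^{-3}$. We write $\bar\rho=\sqrt{1-\rho^2}$, and define $\bar\theta$ and $\bar\eta$ likewise.

**The Code.** For each polynomial $\pi$ of degree less than $J$ over $\mathbb F_q$, define $z_\pi\in\mathbb R^{q\times q}$ by
$$z_\pi(s,t)=\frac{\mathbf 1[\pi(s)=t]-1/q}{\sqrt{q-1}}.$$
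If two polynomials agree at $j$ points, their vectors have inner product $(j-1)/(q-1)$. These $q^J$ *code words* are thus unit vectors, and distinct ones satisfy $|z\cdot z'|\le\mu$. Polynomials that differ by a constant form *blocks* of $q$ words, and each block sums to zero.

Each pool consists of *targets*, *decoys* and *fillers*. Decoys come in groups, and every group uses distinct words from its own copy of the code. All code copies, all unit vectors named $e$, and the span of the vectors named $u$ are mutually orthogonal.

**The Cap Pool.** Fix a unit vector $u$. The targets are
$$\bar\theta u+\theta e_i,\qquad i=1,\dots,k.$$
There are $F=\lceil\sqrt k\rceil$ groups, each consisting of $F$ decoys $\bar\rho u+\rho z$.

**The Tube Pool.** Let $m=\lfloor\sqrt{k/(2r+1)}\rfloor$ and $M=(2r+1)m$, so that $\sqrt k\le M\le C\sqrt k$. Place *locations* $u_1,\dots,u_M$ in order at equal spacing on a unit circle. The targets are the $Mm\le k$ vectors
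$$b_{i,p}=\bar\theta u_i+\theta e_p,\qquad 1\le i\le M,\quad p\in\mathbb Z_m.$$

Let $j^*$ be the least integer with $q^{j^*}\ge\sqrt k$. For each location $i$ and *level* $j\in\{1,\dots,j^*\}$, the group $\mathcal G(i,j)$ consists of $2q^j$ decoys
$$a=\bar\rho u_i+\rho\big(0.6\,\sigma_a\,e_{i\bmod m}+0.8\,z_a\big).$$
Its words $z_a$ form $2q^{j-1}$ blocks. The sign $\sigma_a$ is $+1$ on half of these blocks and $-1$ on the others. Within each group,
$$\sum_a\sigma_a=0,\qquad\sum_az_a=0,\qquad\sum_a\sigma_az_a=0.\tag{2}$$
Each group has at most $k$ members, and level $j^*$ has more than $k$ decoys in total.

**Fillers.** So far each pool has $O(kq)$ queries and $O(\sqrt k)$ groups. We complete it to size $N$ with fillers $\bar\eta z+\eta e_z$. These use distinct words from one further copy of the code, and a new direction $e_z$ for each word. There are at least $k$ fillers. Both pools fit in a common dimension $O(kq^2)\le k^{1+\varepsilon}$.

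### 6.2 Only the Targets Are Informative

**Lemma 6.** *Both pools have $\mathrm{OPT}\ge c\sqrt k/q$. In either pool, a batch with $s$ targets has $H(A)\le C(q^3+s\theta)\ln k$.*

*Proof.* By Lemma 1(b), the targets of the cap pool have entropy at least $ck\theta=c\sqrt k/q$.

In the tube pool, condition on the projection of $w$ on the plane of the circle. With probability at least $cM\theta$, it has norm at most $1$ and is within angle $\theta$ of being perpendicular to some $u_i$. Then $|w\cdot u_i|\le\theta$. The $m$ targets at $u_i$ have conditionally independent answers, each of entropy at least $c$. The targets therefore have entropy at least $cM\theta m\ge c\sqrt k/q$.

For the second claim, we bound the three kinds of queries separately. By Lemma 1(a), the selected targets contribute at most $C(1+s\theta)\ln k$. The selected fillers contribute at most $C(q^2+k\eta)\ln k\le Cq^2\ln k$.

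For the decoys, first reveal the signs of $w\cdot u$ for all vectors named $u$, at a cost of $C\ln k$. The members of a group have the form $\bar\rho u+y$, where $\|y\|=\rho$ and $y$ lies in a subspace $E\perp u$ of dimension at most $q^2+1$. All their answers equal $\operatorname{sign}(w\cdot u)$ unless $\bar\rho|w\cdot u|\le\rho\|P_Ew\|$, where $P_E$ is the projection on $E$. This event has probability $p\le C\rho q$. The selected part of the group thus adds at most
$$h(p)+p(q^2+2)\ln(k+1)\le C\rho q^3\ln k.$$
Summing over the $O(\sqrt k)$ groups completes the proof. ∎

### 6.3 Three Kinds of Kernels

Let $t_0=\bar\theta\bar\rho$, so that $1-0.6\rho^2\le t_0\le1-0.5\rho^2$. We summarize a kernel by
$$\alpha=\sum_{n=1}^r\kappa_n,\qquad G=\rho^2\alpha,\qquad\lambda=\kappa_\infty+\sum_{n>r}\kappa_n,\qquad T=\sum_{n>r}\kappa_nt_0^n.$$
Informally, $G$ is the variation of the smooth part of $X$ at distance $\rho$. The rough part has variance $\lambda$, and $T$ is its covariance at distance about $\rho$. Since $\kappa$ is nonconstant, $\alpha+T>0$. Put $\lambda^-=(1-k^{-3})\lambda$.

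**Lemma 7.** *In either pool, $L$ has rank at least $k$. If $x$ is chosen over $S$, then $V(x\mid S)\ge\lambda^-+\eta^2\alpha>0$.*

*Proof.* For $n\ge1$, the PSD matrix $((x\cdot y)^n)_{x,y}$ vanishes between fillers and other queries. Consider its filler block.

For $n>r$, this block has unit diagonal and off-diagonal entries of absolute value at most $\mu^r$. It therefore dominates $(1-k^{-3})I$. For $1\le n\le r$, it is a PSD matrix plus $(1-\bar\eta^{2n})I\succeq\eta^2I$.

Thus $L$ dominates $\lambda^-+\eta^2\alpha$ times the identity on the fillers, extended by zero. Both claims follow, since there are at least $k$ fillers and $|S|<k$. ∎

The first kind of kernel penalizes nearby targets so strongly that it prefers fillers.

**Lemma 8.** *If $T\ge G/q$ and $T\ge\lambda/(q\sqrt k)$, then every stable batch of the cap pool has at most $4q\sqrt k+1$ targets.*

*Proof.* The hypotheses imply $T>0$. On the targets, $X$ is a common variable plus independent noises of variance
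$$\nu_b=\kappa(1)+\kappa_\infty-\kappa(\bar\theta^2)\le r\theta^2\alpha+\lambda-T\le\lambda-T/2.$$
Suppose a target $b$ is chosen over a set $S$ with $s\ge1$ targets. Predicting $X(b)$ by their average gives
$$V(b\mid S)\le\nu_b(1+1/s)\le\lambda-T/2+\lambda/s.$$
Lemma 7 gives $V(b\mid S)\ge\lambda-\lambda/s$. Hence $s\le4\lambda/T\le4q\sqrt k$. Apply this to the last target of the batch. ∎

The second kind is too insensitive to notice that the decoys in a group are redundant. It prefers them because they lie farther from $u$.

**Lemma 9.** *If $G\le\lambda/\sqrt k$ and $T\le\lambda/\sqrt k$, then every stable batch of the cap pool has at most $F$ targets.*

The third kind is sensitive enough, and this misleads it on the tube. It treats the decoys as precise measurements along every $e_p$, although their binary answers reveal very little.

**Lemma 10.** *If $G>\lambda/\sqrt k$ and $T<G/q$, then every stable batch of the tube pool has at most $Cq\sqrt k$ targets.*

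We prove Lemmas 9 and 10 in Appendices A and B.

### 6.4 Overall Argument

*Proof of Theorem 5.* The first claim follows from Lemma 6.

If the hypothesis of Lemma 8 fails, then $T<\max\{G,\lambda/\sqrt k\}/q$. In that case Lemma 9 applies if $G\le\lambda/\sqrt k$, and Lemma 10 applies otherwise. So on one of the pools, every stable batch has $s\le Cq\sqrt k=C/\theta$ targets. Lemma 6 then gives $H(A)\le Cq^3\ln k\le k^\varepsilon$. ∎

## 7 Discussion

**Summary.** For a rotation-invariant belief and noiseless answers, the best worst-case information ratio of an isotropic DPP is $k^{1/2+o(1)}$. Greedy selection with a regularized cosine kernel attains it. Neither another isotropic kernel nor an exact algorithm for the mode improves the exponent. By Lemma 2, the same holds for softmax users when the prior is uniform on the ball and queries have length at least $k^2\sqrt d$.

**Limitations.** The lower bound is asymptotic, and its dimension grows with $k$. It does not conflict with the experiments of [1], which use small batches and at most six features. It does not cover kernels retuned after inspecting the pool. It also does not cover batches that need not be stable, such as DPP samples or the output of maximum coordinate rounding. The upper bound is proved only for rotation-invariant beliefs, so it does not apply directly to later batches.

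**Future Directions.** It would be useful to extend Theorem 4 to the log-concave beliefs of later rounds, and to find the best ratio at a given dimension and noise level. We also do not know whether a single pool can defeat all isotropic kernels at once.

## Appendix A: Insensitive Kernels on the Cap Pool

*Proof of Lemma 9.* Let $|S|<k$, and suppose $S$ contains $s\ge F$ targets. Since $F^2\ge k$, some decoy $a$ lies outside $S$. We show that $V(b\mid S)<V(a\mid S)$ for every target $b\notin S$, which proves the lemma.

Fillers are correlated with other queries only through the constant component of $X$. Conditioning on them replaces $\kappa_0$ by another nonnegative number, and the hypotheses do not involve $\kappa_0$. We may therefore assume that $S$ contains no fillers.

**Covariances.** Put
$$\ell_{aa}=\kappa(\bar\rho^2),\qquad\ell_{ab}=\kappa(t_0),\qquad\ell_{bb}=\kappa(\bar\theta^2),\qquad\delta=\ell_{ab}-\ell_{aa}>0.$$
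Cauchy–Schwarz gives $\ell_{ab}^2\le\ell_{aa}\ell_{bb}$.

Let $\nu_a=\kappa(1)+\kappa_\infty-\ell_{aa}$ and $\nu_b=\kappa(1)+\kappa_\infty-\ell_{bb}$, so that $0<\nu_b\le\nu_a$. The hypotheses give $\delta\le rG+T\le C\lambda/\sqrt k$ and $\nu_a\ge\lambda-T\ge\lambda/2$. Hence
$$\zeta:=F\delta/\nu_a\le C.$$

The decoys have covariance $\ell_{aa}\mathbf 1\mathbf 1^\top+\nu_aI+E$, where $E$ vanishes on the diagonal and between groups. Its other entries are $\kappa(\bar\rho^2+\rho^2z\cdot z')-\kappa(\bar\rho^2)$. The function $\kappa$ is increasing and convex on $[0,1]$, and $t_0-\bar\rho^2\ge0.4\rho^2$. These entries are therefore at most $3\mu\delta$ in absolute value, and $\|E\|\le3\mu\zeta\nu_a\le\nu_a/2$.

Suppose $S$ has $n$ decoys, of which $n'\le\min\{n,F\}$ are in the group of $a$. Let $g$ be column $a$ of $E$ restricted to these $n$ decoys, and let $E_S$ be the corresponding principal submatrix. Define
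$$\Omega=(\nu_aI+E_S)^{-1},\qquad P=\mathbf 1^\top\Omega\mathbf 1,\qquad Q=\mathbf 1^\top\Omega g,\qquad W=g^\top\Omega g.$$
If $n=0$, the last three quantities are zero. The matrix $\Omega$ is block diagonal by groups, with eigenvalues in $[2/(3\nu_a),2/\nu_a]$. It follows that
$$|Q|\le6\mu\delta n'/\nu_a\le\min\{6\mu\zeta,\;9\mu\delta P\},\qquad W\le18\mu^2\delta\zeta.\tag{3}$$

**Reusing the Predictor of $a$.** Consider the optimal linear predictor of $X(a)$ from $S$. Let $\beta$ be its vector of weights on decoys, let $\beta_a=\mathbf 1^\top\beta$, and let $\beta_b$ be its total weight on targets. Using the same predictor for $X(b)$ gives
$$V(b\mid S)\le V(a\mid S)-2\Gamma,\qquad\Gamma=\delta\beta_a+(\ell_{bb}-\ell_{ab})\beta_b-\beta^\top g.$$
It remains to show that $\Gamma>0$.

Averaging the normal equations over the targets gives
$$\beta_b=\tau\frac{\ell_{ab}}{\ell_{bb}}(1-\beta_a),\qquad\tau:=\frac{\ell_{bb}}{\ell_{bb}+\nu_b/s}\ge\frac{\delta}{\delta+\nu_a/F}\ge c\zeta.$$
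The normal equations for the decoys then read
$$\beta=\Omega(\xi\mathbf 1+g),\qquad\xi=\ell'(1-\beta_a),\qquad\ell'=\ell_{aa}-\tau\ell_{ab}^2/\ell_{bb}\ge0.$$
Hence $\beta_a=\xi P+Q$ and $\beta^\top g=\xi Q+W$. In particular $(1-\beta_a)(1+\ell'P)=1-Q>0$, so $\beta_a<1$ and $\xi\ge0$.

Since $(\ell_{bb}-\ell_{ab})\ell_{ab}/\ell_{bb}\ge\delta$, we obtain
$$\Gamma\ge\delta\big[\beta_a+\tau(1-\beta_a)\big]-\xi Q-W.$$
The bracket is at least $\beta_a\ge\xi P-|Q|$. It also equals $\tau+(1-\tau)\beta_a\ge\tau-|Q|$. Averaging these two bounds and applying (3) gives
$$\Gamma/\delta\ge\xi P\big(\tfrac12-9\mu\big)+\tfrac12\tau-6\mu\zeta-18\mu^2\zeta.$$
This is positive for large $k$, because $\tau\ge c\zeta>0$ and $\mu\to0$. ∎

## Appendix B: Sensitive Kernels on the Tube Pool

Throughout this appendix, $G>\lambda/\sqrt k$ and $T<G/q$. We write
$$X=\sum_{n\ge0}\sqrt{\kappa_n}\,X_n+\sqrt{\kappa_\infty}\,X_\infty,$$
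where the components are independent, $X_n$ has covariance $(x\cdot y)^n$, and $X_\infty$ is white noise.

### B.1 An Unselected Decoy Has Large Variance

Define
$$\lambda'=\kappa_\infty+\sum_{n>r}\kappa_n\Pr\big[\mathrm{Bin}(n,0.64\rho^2)>r\big].$$
Markov's inequality for $16^{-\mathrm{Bin}}$ gives $\Pr[\mathrm{Bin}\le r]\le16^r(1-0.6\rho^2)^n\le16^rt_0^n$. Therefore
$$\lambda'\ge\lambda-16^rT.\tag{4}$$

**Lemma 11.** *If a decoy $a$ of level $j$ is not in $S$, then*
$$V(a\mid S)\ge(1-k^{-3})\lambda'+c\min\{G,\lambda'q^{2-j}\}.$$

*Proof.* Assume $\lambda'>0$, since otherwise there is nothing to prove. Split every query as $x=x'+x''$, where $x''$ is its projection on the code copy of the group of $a$. Then
$$(x\cdot y)^n=\sum_{s=0}^n\binom ns(x'\cdot y')^{n-s}(x''\cdot y'')^s.$$
Every term is a PSD matrix by the Schur product theorem. A term with $s\ge1$ is supported on the group of $a$. There its diagonal is $\Pr[\mathrm{Bin}(n,0.64\rho^2)=s]$, and its other entries are at most $\mu^s$ times that in absolute value.

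Weight these terms by $\kappa_n$. The terms with $s>r$, together with the ridge, dominate $\lambda''I$ on the group, where $\lambda''=(1-k^{-3})\lambda'$.

The terms with $s=1$ and $n\le r$ form a PSD matrix whose diagonal on the group is some $g\ge G/2$. This matrix dominates $\phi\phi^\top$, where $\phi$ is its column $a$ divided by $\sqrt g$. We have $\phi_a^2=g$ and $\sum_{y\ne a}\phi_y^2\le2q^j\mu^2g$.

Computing the conditional variance under $\lambda''I+\phi\phi^\top$ gives
$$V(a\mid S)\ge\lambda''+\big(1/g+2q^j\mu^2/\lambda''\big)^{-1}.$$
Since $\mu=J/q$, the lemma follows. ∎

### B.2 Decoys Predict the Smooth Part of a Target

Fix a location $i$ and a level $j$. For $p\in\mathbb Z_m$, the $2r+1$ locations $i'\equiv p\pmod m$ are equally spaced. Trigonometric interpolation gives weights $\omega_{i'}\in[-1,1]$ such that
$$\varphi(u_i)=\sum_{i'\equiv p}\omega_{i'}\varphi(u_{i'})$$
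for every polynomial $\varphi$ of degree at most $r$ on the circle. Define
$$\bar X=\frac1{2q^j}\sum_{a\in\mathcal G(i,j)}X(a),\qquad D_p=\frac{\theta}{0.6\rho}\sum_{i'\equiv p}\frac{\omega_{i'}}{2q^j}\sum_{a\in\mathcal G(i',j)}\sigma_aX(a).$$
The coefficients of $D_p$ have absolute sum at most $C/q$.

**Lemma 12.** *The components $X_0,\dots,X_r$ contribute at most $C\eta^2\alpha/q^2$ to the variance of $X(b_{i,p})-\bar X-D_p$.*

*Proof.* The component $X_0$ cancels by (2). For $1\le n\le r$, identify $X_n(x)$ isometrically with $x^{\otimes n}$. If $u$ is a location, $y\perp u$ and $\|y\|\le\rho$, then
$$\big(\sqrt{1-\|y\|^2}\,u+y\big)^{\otimes n}=u^{\otimes n}+\Lambda(u)y+O(\rho^2).$$
Here $\Lambda(u)y$ is linear in $y$ and polynomial of degree $n-1$ in $u$.

By (2), the average over $\mathcal G(i,j)$ is $u_i^{\otimes n}+O(\rho^2)$. The signed average over $\mathcal G(i',j)$ is $0.6\rho\,\Lambda(u_{i'})e_p+O(\rho^2)$. By interpolation, $D_p$ corresponds to $\theta\Lambda(u_i)e_p+O(\rho^2)$.

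The difference from $b_{i,p}^{\otimes n}$ thus has norm $O(\rho^2)$. The total contribution is at most $C\rho^4\alpha=C\eta^2\alpha/q^2$. ∎

### B.3 Repeated Targets Need a Large Excess Variance

Suppose $b=b_{i,p}$ is chosen over $S$. Put $v=V(b\mid S)$ and $\Delta=v-\lambda^-+T$. Lemma 7 and $T\le\lambda$ give
$$0<T+\eta^2\alpha\le\Delta\le3v,\qquad\lambda\le2v.\tag{5}$$

**Lemma 13.** *If $S$ contains another target $b'=b_{i,p'}$ at the same location, then $\Delta\ge G/\sqrt q$.*

*Proof.* Suppose $\Delta<G/\sqrt q$. Let $j$ be the lowest level that has a decoy outside $S$. It exists because level $j^*$ has more than $k$ decoys.

That decoy has conditional variance at most $v$. Lemma 11 and (4) give $\min\{G,\lambda'q^{2-j}\}\le C\Delta$. Since $C\Delta<G$, we conclude that
$$\lambda'q^{2-j}\le C\Delta.\tag{6}$$
We derive a contradiction in each of two cases.

*Case $j=1$.* Form $D_p$ and $D_{p'}$ at level $1$, and let
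$$Y=X(b)-X(b')-D_p+D_{p'}.$$
By Lemma 12 and (5), degrees at most $r$ contribute at most $Cv/q^2$ to $\operatorname{Var}Y$.

The remaining components of $D_p-D_{p'}$ have variance at most $C\lambda/q^2$. Those of $X(b)-X(b')$ have variance
$$2\kappa_\infty+2\sum_{n>r}\kappa_n(1-\bar\theta^{2n})\le4\lambda'+C\lambda/q^2.$$
To see this, choose a constant $C_0$ such that the binomial probability in $\lambda'$ is at least $1/2$ for $n\ge C_0/\rho^2$. For smaller $n$, use $1-\bar\theta^{2n}\le n\theta^2\le C_0/q^2$.

By (5) and (6), it follows that $\operatorname{Var}Y\le Cv/q$. Every query has conditional standard deviation at most $\sqrt v$ given $S$, so that of $D_p-D_{p'}$ is at most $C\sqrt v/q$. Since $b'\in S$, the triangle inequality gives
$$\sqrt v\le C\sqrt{v/q}+C\sqrt v/q,$$
which is false for large $k$.

*Case $j\ge2$.* Every decoy of level $j-1$ is in $S$. Form $\bar X$ and $D_p$ at that level, whose groups have size $K=2q^{j-1}\le k$. Then $v\le\operatorname{Var}Y$ for
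$$Y=X(b)-\bar X-D_p.$$
By (4), (5) and (6), we have $\lambda/K\le C\Delta/q$.

Fix $n>r$, and let a subscript $n$ denote the component in $X_n$. We use three estimates.

1. Distinct members of a group have inner product between $0$ and $1-0.64(1-\mu)\rho^2\le t_0$. Every signed group average of $X_n$ thus has variance at most $t_0^n+1/K$. Hence $\operatorname{Var}(\bar X_n+D_{p,n})\le(1+C/q)(t_0^n+1/K)$.

2. The inner products of $b$ with $\mathcal G(i,j-1)$ either all equal $t_0$, or equal $t_0\pm0.6\theta\rho$ equally often. By convexity, $\operatorname{Cov}(X_n(b),\bar X_n)\ge t_0^n$.

3. Every decoy $a$ has $|a\cdot b|\le t_0+\theta\rho$. For $n\le1/(\theta\rho)$ we have $(t_0+\theta\rho)^n\le Ct_0^n$. For larger $n$ it is at most $(1-0.4\rho^2)^n\le e^{-0.4q}\le1/K$. Hence $|\operatorname{Cov}(X_n(b),D_{p,n})|\le(C/q)(t_0^n+1/K)$.

Together these give
$$\operatorname{Var}Y_n\le1-t_0^n/2+2/K.$$
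Similarly, $\operatorname{Var}Y_\infty\le1+2/K$. Summing over the components and using Lemma 12,
$$v\le\lambda-T/2+2\lambda/K+C\eta^2\alpha/q^2\le\lambda^--T/2+C\Delta/q.$$
Therefore $\Delta\le T/2+C\Delta/q\le\Delta/2+C\Delta/q$, which contradicts $\Delta>0$ for large $k$. ∎

### B.4 Counting the Targets

*Proof of Lemma 10.* Take a stable batch with its ordering. At most $M$ of its targets are the first at their location. Let $B$ be the set of its other targets, and let $s=|B|$. We may assume $s>r'$, where $r'=2r+1$.

By Lemma 13, each member of $B$ is chosen with conditional variance at least
$$\lambda^--T+G/\sqrt q\;\ge\;\lambda+G/(2\sqrt q)=:v_0.$$
Conditioning only on the earlier members of $B$ cannot decrease this variance. Writing $\ell=\kappa(1)+\kappa_\infty$ for the diagonal of $L$, we get
$$\det L_B\ge\ell\,v_0^{s-1}.\tag{7}$$

For an upper bound, write $L_B=L'+L''$, where the entry of $L'$ for targets at locations $i,i'$ is $\sum_{n\le r}\kappa_n\bar\theta^{2n}(u_i\cdot u_{i'})^n$. The matrix $L'$ is PSD and has rank at most $r'$, the dimension of the space of trigonometric polynomials of degree at most $r$. By binomial expansion, $L''$ is PSD. Its diagonal is at most $\nu:=\lambda+r\theta^2\alpha$.

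We bound the eigenvalues of $L_B$ using Weyl's inequalities.

- The largest is at most $s\ell$.
- Each of the next $r'-1$ is at most $\operatorname{tr}(L_B-\kappa_0\mathbf 1\mathbf 1^\top)=s(\alpha+\lambda)\le s\nu/\theta^2$.
- The last $s-r'$ sum to at most $\operatorname{tr}L''\le s\nu$. By the AM–GM inequality, their product is at most $e^{r'}\nu^{s-r'}$.

Comparing with (7) gives
$$(v_0/\nu)^{s-1}\le(ek/\theta^2)^{r'}\le k^C.$$
Finally, $\nu=\lambda+rG/q^2\le2\sqrt kG$ and $v_0-\nu\ge G/(4\sqrt q)$. Thus $v_0/\nu\ge1+1/(8\sqrt{kq})$, and so $s\le C\sqrt{kq}\ln k$. The batch has at most $M+s\le Cq\sqrt k$ targets. ∎
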